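# Almost Second-Order Error Estimates for the State in Planar Elliptic Optimization Problems with Regular Active Sets, by Penalization or Node Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear-quadratic elliptic optimization problem on a convex polygon, with smooth data and a pointwise upper bound on the state, is discretized by linear finite elements. The active set is assumed to be a finite disjoint union of smooth closed curves, arcs, and regions satisfying nondegeneracy conditions. Even then, the usual discrete state may converge with first order only. We show that its error is bounded, up to terms of almost second order, by a residual force acting on the discrete multiplier, and we remove this force in two ways. On meshes that are uniform near the active set, an exponential penalty gives every order below two. On arbitrary quasi-uniform meshes, the unpenalized method does the same after a small variational displacement of the nodes. The error is measured in $L^1$ on active regions and in $L^2$ elsewhere, hence in $L^2(\Omega)$ if the active set consists of curves and arcs.

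## 1. Introduction

Linear finite elements approximate the solution of Poisson's equation with second order in $L^2$. This paper asks whether they can do so for the optimal state $\bar u$ of

$$
(\mathbb P)\qquad \min J(q,u)=\tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad -\Delta u=q,\quad u|_{\partial\Omega}=0,\quad u\le\psi\ \text{ in }\overline\Omega\subset\mathbb R^2 .
$$

Almost first order for the control was proved by Deckelnick and Hinze [6] and Meyer [13], and refined by Casas, Mateos, and Vexler [3]; see [1] for a survey. The state inherits this rate, but is often more accurate in computations. Leykekhman, Meidner, and Vexler [11] obtained almost second order for finitely many equality constraints by an Aubin–Nitsche argument. Our starting point is the extension to inequalities by Neitzel and Wollner [14]. Their constant depends on the constraint points, and they bound it for a fixed finite set of points and for a vanishing multiplier. We know of no published estimate above first order for $(\mathbb P)$ with a nonzero multiplier.

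The usual discretization

$$
(\mathbb P_h)\qquad \min J(q,u_h)\quad\text{s.t.}\quad u_h=S_hq,\quad u_h(x_i)\le\psi(x_i)\ \text{ at all nodes }x_i,
$$

with the discrete solution operator $S_h$, faces a real obstruction. Its multiplier lives on the nodes. If the exact multiplier lives on a curve, the discrete one can be displaced by a distance of order $h$, and the state with it. This effect is known for isolated contact points [12, 20]; see [5] for related counterexamples for the obstacle problem.

We show that the obstruction can be removed without new unknowns or a higher polynomial degree. Let the data be smooth, and let the active set be regular in the sense of Assumption 1, which admits closed curves, arcs with end points, and regions. With $D$ the union of the regions, put

$$
\|v\|_*=\|v\|_{L^2(\Omega\setminus D)}+\|v\|_{L^1(D)} .
$$

For every $\lambda\in[1,2)$ and $\sigma>0$, we prove that the state error is $O(h^{\lambda-\sigma})$ in this norm for each of the following methods.

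1. *Exponential penalization* with $\varepsilon=h^\lambda$, on meshes that are uniform near the active set (Theorem 12). With the lumped mass weights $\omega_i$, this is the smooth convex problem
$$
(\mathbb P_{h,\varepsilon})\qquad \min J(q,u_h)+\varepsilon\sum_i\omega_i\exp\frac{u_h(x_i)-\psi(x_i)}{\varepsilon}\quad\text{s.t.}\quad u_h=S_hq .
$$
On general quasi-uniform meshes, we obtain almost the order $4/3$.
2. *Node relaxation* of an arbitrary quasi-uniform mesh (Theorem 14). Problem $(\mathbb P_h)$ is kept, and the nodes minimize its optimal value plus a small regularization term. This outer problem is not convex, and we make no claim about its cost.

Regularization parameters are usually coupled to $h$ so as not to lose the order of $(\mathbb P_h)$, cf. [9, 10]. Here regularization can almost double that order, as Section 6.3 shows.

The idea is that the gap $\bar w=\psi-\bar u$ and the multiplier $\bar\mu$ satisfy two complementarity relations, $\bar\mu\bar w=0$ and $\bar\mu\nabla\bar w=0$. The scheme $(\mathbb P_h)$ respects only the first. We prove that the state error is almost linear in the residuals of the two relations together. The dual problem moves the multiplier along a vector field, and a Rellich–Pohozaev identity shows that the resulting remainder is quadratic.

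Several ingredients have antecedents. Moving the contact points is the basis of the reduction approach in semi-infinite programming [8], and weights and positions of a measure are varied together in [4]. Equilibration of forces on mesh nodes is used in elasticity [19], and our selection of a mesh is Ekeland's argument [7].

Sections 2 and 3 treat the continuous and discrete problems, and Section 4 describes the solution near the active set. Section 5 contains the dual problem and the main estimate, Theorem 9. Its implications are derived in Section 6.

## 2. The Continuous Problem $(\mathbb P)$ and its Properties

Throughout, $\Omega$ is a convex polygon, $\alpha>0$, $u^d,\psi\in C^\infty(\overline\Omega)$, and $\psi>0$ on $\partial\Omega$. Smooth means $C^\infty$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Omega)$, and $\|\cdot\|_{k,p}$ for the norm of $W^{k,p}(\Omega)$. Let $S$ be the solution operator of the state equation, and set

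$$
H=H^2(\Omega)\cap H_0^1(\Omega),\qquad a(v,\varphi)=\alpha(\Delta v,\Delta\varphi)+(v,\varphi),\qquad L=\alpha\Delta^2+1 .
$$

Define $K:H^*\to H$ by $a(K\nu,\varphi)=\langle\nu,\varphi\rangle$. For a finite measure $\mu$, let

$$
u[\mu]=K(u^d-\mu),\qquad w[\mu]=\psi-u[\mu].
$$

There is a Slater point $\hat u\in C_c^\infty(\Omega)$ with $\hat u<\psi$ on $\overline\Omega$. After elimination of control and adjoint state, the necessary and sufficient optimality conditions [2] read

$$
\bar u=u[\bar\mu],\qquad \bar\mu\ge0,\qquad \bar w:=w[\bar\mu]\ge0,\qquad \langle\bar\mu,\bar w\rangle=0. \tag{2.1}
$$

The kernel of $K$ is $E(x-x')$ plus a smooth function on $\Omega\times\Omega$, where $E$ has the Fourier transform $\hat E(\xi)=(\alpha|\xi|^4+1)^{-1}$. This is a rescaled Kelvin function, so

$$
E(x)=|x|^2e_1(|x|^2)\ln|x|+e_2(|x|^2),\qquad e_1,e_2\text{ entire},\quad e_1(0)>0. \tag{2.2}
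$$

In particular, $w[\mu]\in C^1(\Omega)$, and $\nabla\bar w=0$ on the active set $\mathcal A=\{\bar w=0\}\Subset\Omega$.

**Assumption 1.** *The set $\mathcal A$ is a nonempty finite disjoint union of sets of the following types.*

*(a) A smooth Jordan curve, on which $\bar\mu$ has a smooth positive density and $\Delta\bar w>0$.*

*(b) A smooth embedded arc $\gamma([-1,1])$, on which $d\bar\mu=m(t)(1-t^2)^{-1/2}dt$ with $m$ smooth and positive on $[-1,1]$, and $\Delta\bar w>0$.*

*(c) The closure of a smooth domain, on which $\bar\mu$ is the sum of an area measure with density $f$ and a boundary measure with density $m$. Here $f$ is smooth and positive up to the boundary, and $m$ is smooth and positive.*

We denote the union of the curves and arcs by $\Gamma$, and that of the regions by $D$. Positivity of the densities is strict complementarity. The inverse square root is the usual end point singularity for logarithmic kernels. By Lemma 6, $\Delta\bar w$ is continuous near $\Gamma$, and its positivity means quadratic detachment from the bound. Every such configuration occurs, see Remark 7.

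For $\mu\ge0$ and $w=w[\mu]$, the usual residual of (2.1) is

$$
\eta_0(\mu)=\max_{\mathcal A}w_-+\langle\mu,w\rangle_+ .
$$

**Lemma 2.** *For $e=w-\bar w=K(\mu-\bar\mu)$, we have*

$$
\|e\|_{2,2}^2+\langle\mu,\bar w\rangle+\langle\bar\mu,|w|\rangle\le C\eta_0(\mu).
$$

*Proof.* Since $a(e,e)=\langle\mu-\bar\mu,w-\bar w\rangle$, we have

$$
a(e,e)+\langle\mu,\bar w\rangle+\langle\bar\mu,|w|\rangle=\langle\mu,w\rangle+2\langle\bar\mu,w_-\rangle.\qquad\square
$$

## 3. The Discrete Problems $(\mathbb P_h)$, $(\mathbb P_{h,\varepsilon})$ and their Properties

All meshes are conforming, shape regular, quasi-uniform triangulations of sufficiently small size $h$. Constants depend on a mesh only through its regularity constants. We put $\ell=|\ln h|$ and write

$$
A\lessapprox B\quad\text{if}\quad A\le C_\sigma h^{-\sigma}B\ \text{ for every }\sigma>0 .
$$

Let $V_h\subset H_0^1(\Omega)$ be the space of linear elements, with interior nodes $x_i$, basis functions $\varphi_i$, and weights $\omega_i=\int\varphi_i$. By $I_h$, $R_h$, $\Delta_h$ we denote nodal interpolation, Ritz projection, and discrete Laplacian. Replacing $H,\Delta$ by $V_h,\Delta_h$ defines $a_h$ and $K_h$.

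Fix $\lambda\in[1,2)$. We set $\varepsilon=h^\lambda$ for $(\mathbb P_{h,\varepsilon})$ and $\varepsilon=0$ for $(\mathbb P_h)$. The optimal states $\bar u_{h,\varepsilon}$ and $\bar u_h$ are unique, and we write $u_h$ for either. With $w_i=\psi(x_i)-u_h(x_i)$, they are characterized by

$$
u_h=K_h(u^d-\mu_h),\qquad \mu_h=\sum_i\mu_i\delta_{x_i},\qquad
\begin{cases}\mu_i,w_i\ge0,\ \mu_iw_i=0&(\varepsilon=0),\\ \mu_i=\omega_ie^{-w_i/\varepsilon}&(\varepsilon>0).\end{cases} \tag{3.1}
$$

Fix open sets $\mathcal A\subset\Omega_0\Subset\Omega_1\Subset\Omega$. Choose cutoffs $\chi\in C_c^\infty(\Omega_0)$ and $\chi_1\in C_c^\infty(\Omega_1)$ with values in $[0,1]$, such that $\chi=1$ near $\mathcal A$ and $\chi_1=1$ on $\Omega_0$.

**Lemma 3.** *Let $\nu=g+\mu$, where $\|g\|\le1$ and $\mu$ has total variation at most one. Then $\|(K-K_h)\nu\|_{L^\infty(\Omega)}\le Ch$. If $\operatorname{supp}\mu\subset\overline\Omega_1$, then*

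$$
\|(K-K_h)\nu\|+\|(K-K_h)\nu\|_{L^\infty(\Omega_1)}\lessapprox h^2 .
$$

*Proof.* From $\alpha K=S^2(I-K)$ and $\alpha K_h=(I-K_h)S_h^2$, we get

$$
\alpha(K-K_h)=(I-K_h)\big[(S-S_h)S+S_h(S-S_h)\big](I-K). \tag{3.2}
$$

The standard bound $\|S-S_h\|_{L^2\to L^\infty}\le Ch$ shows that $S_h,K_h:L^2\to L^\infty$ are uniformly bounded. Together with its dual, it gives the first claim.

Let $\mathcal Y=L^2(\Omega)\cap C(\overline\Omega_1)$. For $\Omega_1\Subset\Omega_2\Subset\Omega$, the interior estimate of [17] reads

$$
\|v-R_hv\|_{L^\infty(\Omega_1)}\le C\big(\ell\|v-I_hv\|_{L^\infty(\Omega_2)}+\|v-R_hv\|\big).
$$

By interior $W^{2,p}$-regularity, $S-S_h:L^p\to\mathcal Y$ has norm at most $C_p\ell h^{2-2/p}$ for $2\le p<\infty$. By symmetry, so does $S-S_h:\mathcal Y^*\to L^{p'}$. Moreover, $S:\mathcal Y^*\to L^p$ is bounded, and $\|S_h\|_{L^1\to L^\infty}\le C\ell$ by the discrete Sobolev inequality. Insert these bounds in (3.2) and take $p$ large. $\square$

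**Lemma 4.** *The masses of $\mu_h$ are bounded, $w_i\ge-C\varepsilon\ell$, and $u_h\to\bar u$ uniformly. Outside any fixed neighborhood of $\mathcal A$, the mass of $\mu_h$ is $O(e^{-c/h})$, and it is zero if $\varepsilon=0$. For $\mu=\chi\mu_h$,*

$$
\|u_h-u[\mu]\|+\|u_h-u[\mu]\|_{L^\infty(\Omega_1)}\lessapprox h^2,\qquad \eta_0(\mu)\lessapprox h^2+\varepsilon .
$$

*Proof.* In both cases $\mu_iw_i\le\varepsilon\omega_i$. The function $\hat u_h=R_h\hat u$ satisfies $a_h(\hat u_h,\hat u_h)\le C$ and $\psi-\hat u_h\ge c>0$. Testing (3.1) with $u_h-\hat u_h$ gives

$$
a_h(u_h,u_h-\hat u_h)+c\sum_i\mu_i\le(u^d,u_h-\hat u_h)+\varepsilon|\Omega| .
$$

Hence the masses are bounded, and $\mu_i\le C$ implies $w_i\ge-C\varepsilon\ell$. It follows that $\psi-u_h\ge-C(\varepsilon\ell+h^2)$ everywhere.

The first part of Lemma 3 now gives $\eta_0(\mu_h)\to0$, and with Lemma 2 we obtain uniform convergence. Thus $w_i\ge c$ away from $\mathcal A$, and (3.1) gives the bound on the mass there. The remaining claims follow from the second part of Lemma 3, the lower bound on $\psi-u_h$, and $\mu_iw_i\le\varepsilon\omega_i$. $\square$

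## 4. Auxiliary Results

From now on, Assumption 1 is in force. We parametrize each component of $\Gamma$ by $\gamma(t)$, with unit normal $n(t)$, and prolong the arcs smoothly. Near $\Gamma$ we write $x=\gamma(t)+s\,n(t)$. We put $d=(|t|-1)_+$ near arcs and $d=0$ near closed curves. Near $\partial D$, $s$ is the signed distance, positive outside $D$, and $n=\nabla s$.

Arcs are treated by the cosine substitution [21]. Let $\mathcal H^\beta$ consist of the functions $v$ on $\Gamma$ that are in $H^\beta$ on each closed curve, and for which $\vartheta\mapsto v(\gamma(\cos\vartheta))$ is in periodic $H^\beta$ on each arc. A kernel on $\Gamma\times\Gamma$ is of *class $j$* if it is smooth off the diagonal and near the diagonal equals

$$
A(t,t')(t-t')^j\ln|t-t'|+B(t,t'),\qquad A,B\text{ smooth}.
$$

By (2.2), $E(x-x')$ is of class 2 with $A(t,t)>0$. Its first normal derivatives are also of class 2, because $n(t)\cdot(\gamma(t)-\gamma(t'))=O(|t-t'|^2)$. All its derivatives of order at most two are of class 0.

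**Lemma 5.** *(i) We have $\bigcap_\beta\mathcal H^\beta=C^\infty(\Gamma)$, and $H^\beta(\Gamma)\hookrightarrow\mathcal H^\beta$ for $1\le\beta\le3$. If $\beta>7/2$, then $\mathcal H^\beta\hookrightarrow W^{2,r}(\Gamma)$ for some $r>2$.*

*(ii) An integral operator with respect to $\bar\mu|_\Gamma$ with kernel of class $j$ maps $\mathcal H^\beta$ boundedly into $\mathcal H^{\beta+j+1}$. If $A(t,t)\neq0$, it is Fredholm of index zero on a closed curve for $j=2$, and on an arc for $j=0$.*

*Proof.* (i) Only arcs need attention. The first claim follows by Chebyshev expansion. The second follows from the chain rule for $\beta=1,2,3$ and interpolation. For the third, $v$ is even and $C^{3,\varrho}$ in $\vartheta$ for some $\varrho\in(0,1)$. Hence $v_t=-v_\vartheta/\sin\vartheta$ is even and $C^{1,\varrho}$, and its $\vartheta$-derivative vanishes at $0$ and $\pi$. So $|v_{tt}|\le C(1-t^2)^{(\varrho-1)/2}$.

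(ii) On an arc $d\bar\mu=m\,d\vartheta'$. Using $|\cos\vartheta-\cos\vartheta'|=2|\sin\frac{\vartheta-\vartheta'}2\sin\frac{\vartheta+\vartheta'}2|$ and evenness, the operator becomes, up to a smoothing one,

$$
v\mapsto\int_{-\pi}^{\pi}A\,(\cos\vartheta-\cos\vartheta')^j\ln\Big|\sin\frac{\vartheta-\vartheta'}2\Big|\,v\,m\,d\vartheta' .
$$

On both types of curves we thus have a periodic pseudodifferential operator of order $-j-1$, see [16]. In the two stated cases, it differs by a compact operator from a nonvanishing smooth function times the Fourier multiplier $(1+|k|)^{-j-1}$. On an arc both factors preserve evenness. $\square$

We record two further facts. First, $\bar\mu(\Gamma\cap B_\rho)\le C\rho^{1/2}$ for all discs of radius $\rho$. Also $\nabla^2E=c\ln|x|\,I+O(1)$ and $|\nabla^kE|\le C|x|^{2-k}$ for $k\ge3$ on bounded sets. With $\rho=|x-x_0|$ and $B=B_{2\rho}(x_0)$, dyadic summation gives

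$$
\int_{\Gamma\cap B}|\nabla^2E(x-x')-\nabla^2E(x_0-x')|\,d\bar\mu(x')+\rho\int_{\Gamma\setminus B}\frac{d\bar\mu(x')}{|x'-x_0|}\le C\rho^{1/2}. \tag{4.1}
$$

In particular, $E*(b\bar\mu|_\Gamma)\in C^{2,1/2}(\overline\Omega)$ for bounded $b$.

Second, let $v\in H^2$ vanish on $D$ and be of class $W^{4,p}$, $p\geq2$, on the outer side of $\partial D$. For $\varphi$ supported near $D$, Green's formula gives, with outer traces,

$$
a(v,\varphi)=\int_{\Omega\setminus D}Lv\,\varphi+\alpha\int_{\partial D}\big(\partial_n\Delta v\,\varphi-\Delta v\,\partial_n\varphi\big). \tag{4.2}
$$

**Lemma 6.** *Near $\Gamma$ we have $\bar w\in C^{2,1/2}$. The function $\kappa=\Delta\bar w|_\Gamma$ is smooth, and $\nabla^2\bar w=\kappa\,n\otimes n$ on $\Gamma$. With $\kappa$ prolonged smoothly,*

$$
\bar w\ge\big(\tfrac12\kappa-o(1)\big)s^2+c\,d^{5/2}\qquad\text{as }\operatorname{dist}(x,\Gamma)\to0. \tag{4.3}
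$$

*On the outer side of $\partial D$, $\bar w$ is smooth up to $\partial D$, and $\bar w=ms^3/(6\alpha)+O(s^4)$.*

*Proof.* Near $\Gamma$, $\bar w$ is $E*(\bar\mu|_\Gamma)$ plus a smooth function. So the first claims follow from (4.1), Lemma 5, and $\nabla\bar w|_\Gamma=0$. For $d=0$, (4.3) is Taylor's formula.

Let $t=1+d>1$; the other end is analogous. The function $\phi(t)=\bar w(\gamma(t))$ vanishes at $t=1$ with its first two derivatives, and

$$
\phi'''(t)=2A(t,t)\int_{-1}^1\frac{m(t')\,dt'}{(t-t')\sqrt{1-t'^2}}+O(1)\ge c\,d^{-1/2}
$$

for small $d$. Hence $\phi\ge cd^{5/2}$. Further, $\partial_s\bar w(t,0)$ is $C^{1,1/2}$ and vanishes on $[-1,1]$, so it is $O(d^{3/2})$. Taylor's formula in $s$ yields

$$
\bar w\ge cd^{5/2}-Cd^{3/2}|s|+(\tfrac12\kappa-o(1))s^2,
$$

and Young's inequality gives (4.3).

On the outer side of $\partial D$, $\bar w$ solves $L\bar w=L\psi-u^d$ with $\bar w=\partial_n\bar w=0$ on $\partial D$. It is therefore smooth up to $\partial D$. Comparing (4.2) with $L\bar w=L\psi-u^d+\bar\mu$ gives $\Delta\bar w=0$ and $\alpha\partial_n\Delta\bar w=m$ on $\partial D$. $\square$

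**Remark 7.** Every configuration $\Gamma\cup D$ occurs for some smooth $u^d$. Prescribe $\bar\mu|_\Gamma$ as in Assumption 1. Near $\Gamma$, put

$$
\bar w=E*(\bar\mu|_\Gamma)-p_0(t)-s\,p_1(t)+Ns^2,
$$

where $p_0,p_1$ are smooth prolongations of the trace and normal derivative of the first term. For large $N$, the proof of (4.3) applies. Near $D$, put $\bar w=s_+^3-Ns_+^4$ and $m=6\alpha$, and let $f$ be a smooth positive continuation of $-L\bar w$ from the outside. Extend $\bar w$ positively and smoothly, with $\bar w=\psi$ near $\partial\Omega$. Then $u^d=L(\psi-\bar w)+\bar\mu$ is smooth, and (2.1) holds.

## 5. An Error Estimate in Terms of the Residual Force

### 5.1. The Dual Problem

The dual problem answers a load $g$ by changing the weight of $\bar\mu$ at a rate $b$ and moving it with a velocity $X$.

**Proposition 8.** *For $p>2$ there are $r>2$ and $C$ with the following property. If $\|g\|_{L^p(\Omega)}+\|g\|_{L^\infty(D)}\le1$, there exist $y\in H$, a Borel function $b$, and a vector field $X$ with compact support in $\Omega$, such that*

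$$
a(y,\varphi)=(g,\varphi)+\langle\bar\mu,b\varphi+X\cdot\nabla\varphi\rangle\qquad\forall\varphi\in H, \tag{5.1}
$$

$$
|y+X\cdot\nabla\bar w|\le C\bar w\ \text{ in }\Omega,\qquad \sup|b|+\|X\|_{2,r}\le C. \tag{5.2}
$$

*Proof.* Let $K_D$ be the solution operator of $a$ on $\{v\in H:v|_D=0\}$. Its kernel is $E(x-x')$ plus a smooth function on $(\Omega\setminus D)^2$. Put $\zeta=y+X\cdot\nabla\bar w$.

*Step 1: An integral system on $\Gamma$.* Fix $\beta\in(\frac12,1-\frac1p)$. On $\Gamma$ we seek $b\in\mathcal H^\beta$ and $X=X_nn+X_\tau\gamma'$. Here $X_n\in\mathcal H^{\beta+2}$, while $X_\tau$ is affine in $t$ on each arc and zero on closed curves. The functional

$$
\langle\nu,\varphi\rangle=\int_\Gamma(b\varphi+X\cdot\nabla\varphi)\,d\bar\mu
$$

belongs to $H^*$, since the density of $\bar\mu$ is in $L^{3/2}(\Gamma)$. The function $y=K_D(g+\nu)$ is $C^1$ near $\Gamma$ by (4.1). We require

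$$
y=0,\qquad \partial_ny+\kappa X_n=0\qquad\text{on }\Gamma. \tag{5.3}
$$

The second equation is posed in $\mathcal H^{\beta+2}$. The first is posed in $H^{\beta+3}$ on closed curves. On an arc, we write it as $\partial_t^2y=0$ in $\mathcal H^{\beta+1}$, together with the two conditions $y(\gamma(\pm1))=0$. The data lie in these spaces by Lemma 5(i) and the trace theorem, since $K_Dg\in W^{4,p}$ near $\Gamma$.

Applying $\partial_t^2$ turns a kernel of class 2 into one of class 0 with leading coefficient $2A(t,t)$. By Lemma 5(ii), $b$ therefore enters the first equation through a Fredholm operator of index zero. Multiplication by $\kappa$ is an isomorphism. Each arc contributes two scalar unknowns and two scalar equations. All other terms are compact, by the kernel classes listed before Lemma 5. So the system is Fredholm of index zero.

To prove injectivity, let $g=0$. Then

$$
a(y,y)=\langle\nu,y\rangle=-\int_\Gamma\kappa X_n^2\,d\bar\mu ,
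$$

so $y=0$, $X_n=0$, and $\nu=0$. On closed curves this gives $b=0$. On an arc, with $\tilde m=m(1-t^2)^{-1/2}$, it gives $(X_\tau\tilde m)'=b\tilde m\in L^1(-1,1)$. Hence $X_\tau\tilde m$ is bounded, which forces $X_\tau(\pm1)=0$. Thus $X_\tau=0$ and $b=0$. Consequently (5.3) has a unique solution, depending boundedly on $g$.

*Step 2: Regularity.* Since $\beta>\frac12$, $b$ is bounded. By (5.3) and Lemma 5,

$$
\kappa X_n+\partial_nK_Dg\in\mathcal H^{\beta+3}\hookrightarrow W^{2,r}(\Gamma)
$$

for some $r\in(2,p]$. As $K_Dg\in C^3$ near $\Gamma$, we obtain $X\in W^{2,r}(\Gamma)$. We prolong $X$ beyond the end points, extend it constantly in $s$, and cut it off. Then $X$ is bounded in $W^{2,r}\cap C^{1,1/2}$.

*Step 3: The bound on $\zeta$ near $\Gamma$.* By (5.3) and Lemma 6, $\zeta$ and $\nabla\zeta$ vanish on $\Gamma$. Fix $x_0\in\Gamma$ and put $\tilde X=X-X(x_0)$. Up to a function bounded in $C^{2,1/2}$, $\zeta(x)$ equals

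$$
\tilde X(x)\cdot\nabla\bar w(x)-\int_\Gamma\tilde X(x')\cdot\nabla E(x-x')\,d\bar\mu(x').
$$

We claim that, with $\rho=|x-x_0|$,

$$
\nabla\zeta(x)=Q(x-x_0)+O(\rho^{3/2}),\qquad |Q|\le C. \tag{5.4}
$$

The gradient of the first term is a sum of products of a $C^{1/2}$-function and a $C^{1,1/2}$-function vanishing at $x_0$, so it has such an expansion. In the gradient of the integral, replace $\nabla^2E(x-x')$ by its first-order Taylor polynomial about $x=x_0$. The resulting integrals converge because $|\tilde X(x')|\le C|x'-x_0|$. By (4.1), the remainder contributes $O(\rho^{3/2})$ from $B_{2\rho}(x_0)$. From the complement it contributes at most $C\rho^2\int_{\Gamma\setminus B_{2\rho}(x_0)}|x'-x_0|^{-1}d\bar\mu=O(\rho^{3/2})$. This proves (5.4).

The matrix $Q$ is the derivative of a gradient, hence symmetric. It annihilates the tangent, because $\nabla\zeta|_\Gamma=0$. Thus $Q$ is a multiple of $n\otimes n$, and

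$$
|\zeta(x)|\le C\big(|n(x_0)\cdot(x-x_0)|^2+\rho^{5/2}\big).
$$

Choose $x_0=\gamma(t)$ if $d=0$, and the nearby end point otherwise. Then $|\zeta|\le C(s^2+d^{5/2})\le C\bar w$ by (4.3).

*Step 4: The regions.* On the outer side of $\partial D$, elliptic regularity bounds $y$ in $W^{4,p}\hookrightarrow C^3$. There we put $X=-\alpha m^{-1}\Delta y\,n$, with $m$ extended constantly in $s$. We extend $X$ into $D$ in $W^{2,p}$ and cut it off away from $\partial D$. Let

$$
b=\frac{\operatorname{div}(fX)-g}{f}\ \text{ in }\operatorname{int}D,\qquad b=\frac{\alpha\partial_n\Delta y-fX\cdot n}{m}\ \text{ on }\partial D .
$$

These functions are bounded. Formula (4.2) and an integration by parts in $D$ give (5.1).

In $D$ we have $\zeta=0$. On the outer side, $y=\frac12s^2\Delta y|_{\partial D}+O(s^3)$, and $X\cdot\nabla\bar w=-\frac12s^2\Delta y|_{\partial D}+O(s^3)$ by Lemma 6. So $|\zeta|\le Cs^3\le C\bar w$. Finally, away from $\mathcal A$, $\zeta$ is bounded and $\bar w\ge c>0$. $\square$

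### 5.2. The Main Result

We call $\mu\nabla w[\mu]$ the residual force, and measure it by

$$
\eta_1(\mu)=\sup\big\{\langle\mu,X\cdot\nabla w[\mu]\rangle:\ X:\mathbb R^2\to\mathbb R^2,\ \|X\|_\infty+\operatorname{Lip}X\le1\big\}.
$$

**Theorem 9.** *Let Assumption 1 hold and $\sigma\in(0,1)$. For every finite measure $\mu\ge0$ with compact support in $\Omega$ and $\eta:=\eta_0(\mu)+\eta_1(\mu)\le1$,*

$$
\|\bar u-u[\mu]\|_*\le C_\sigma\,\eta^{1-\sigma}.
$$

*Proof.* Let $w=w[\mu]$ and $e=w-\bar w=\bar u-u[\mu]$, and take $g,y,b,X$ as in Proposition 8. We test (5.1) with $e$. Since $a(y,e)=\langle\mu-\bar\mu,y\rangle$, and $y,\bar w,\nabla\bar w$ vanish on $\mathcal A$,

$$
(g,e)=\langle\mu,y+X\cdot\nabla\bar w\rangle-\langle\bar\mu,bw\rangle+\langle\mu-\bar\mu,X\cdot\nabla e\rangle-\langle\mu,X\cdot\nabla w\rangle .
$$

The first two terms are bounded by $C\eta_0$, by (5.2) and Lemma 2. The last is bounded by $C\eta_1$. For the third, $Le=\mu-\bar\mu$ and integration by parts give

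$$
\langle\mu-\bar\mu,X\cdot\nabla e\rangle=\alpha\int\Delta e\,\big(\Delta X\cdot\nabla e+2\nabla X:\nabla^2e\big)-\frac12\int\big(\alpha|\Delta e|^2+e^2\big)\operatorname{div}X .
$$

This is justified by mollification: the mollified functions converge to $e$ locally in $H^2$ and $C^1$, and their images under $L$ converge weakly as measures. As $r>2$, the right side is bounded by $C\|X\|_{2,r}\|e\|_{2,2}^2\le C\eta_0$.

Taking the supremum over $g$, we obtain $\|e\|_{L^{p'}(\Omega\setminus D)}+\|e\|_{L^1(D)}\le C_p\eta$. Since $\|e\|_\infty\le C$ by Lemma 2, also $\|e\|_{L^2(\Omega\setminus D)}\le C_p\eta^{p'/2}$. Choose $p$ close to $2$. $\square$

**Corollary 10.** *Under Assumption 1, both discrete problems satisfy*

$$
\|\bar u-u_h\|_*\lessapprox h^2+\varepsilon+\eta_1(\chi\mu_h).
$$

*Proof.* Combine Theorem 9, Lemma 4, and $\eta^{1-\sigma}\le h^{-2\sigma}(\eta+h^2)$. If $\eta>1$, boundedness of $u_h$ suffices. $\square$

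**Remark 11.** We do not obtain almost second order in $L^2(D)$. There, Lemma 2 and $\|e\|_{L^2(D)}\le C\|e\|_{L^1(D)}^{2/3}\|e\|_{2,2}^{1/3}$ give $\|\bar u-u_h\|_{L^2(D)}\lessapprox(h^2+\varepsilon)^{5/6}$.

## 6. Implications of Theorem 9

### 6.1. Exponential Penalization

We call the meshes *uniform near $\mathcal A$* if, in a fixed neighborhood of $\mathcal A$, they form a square grid of width $h$ with all squares cut along the same diagonal. We then choose $\overline\Omega_1$ inside this neighborhood.

**Theorem 12.** *Let Assumption 1 hold, $1\le\lambda<2$, and $\varepsilon=h^\lambda$. If the meshes are uniform near $\mathcal A$, then*

$$
\|\bar u-\bar u_{h,\varepsilon}\|_*\lessapprox h^\lambda .
$$

*On arbitrary quasi-uniform meshes, $\|\bar u-\bar u_{h,\varepsilon}\|_*\lessapprox h^\lambda+h^{2-\lambda/2}$.*

*Proof.* Put $\delta=\sqrt\varepsilon$ and $\mu=\chi\mu_h$. By Corollary 10, it suffices to bound $\eta_1(\mu)$. We shall show that $\mu$ samples a density $e^{-W/\varepsilon}$ that is smooth on the scale $\delta\gg h$. The force of such a density is $\varepsilon$ times a gradient.

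Write $w=w[\mu]=v+E*\mu$. Then $v$ is bounded in every $C^k(\overline\Omega_1)$, and $L(\psi-v)=u^d$.

*Step 1: A smoothed kernel.* Choose an even $\theta\in C_c^\infty((-2\pi,2\pi)^2)$ with $\sum_{k\in\mathbb Z^2}\theta(\cdot+2\pi k)=1$. Then $\theta=1$ near zero. On general meshes, put $\hat E_h=\theta(h\xi)\hat E$.

On uniform meshes, let $A_h,M_h$ be the stiffness and mass stencils divided by $h^2$. In suitable axes, their symbols are

$$
\hat A=\frac4{h^2}\Big(\sin^2\frac{h\xi_1}2+\sin^2\frac{h\xi_2}2\Big),\qquad \hat M=\frac12+\frac{\cos h\xi_1+\cos h\xi_2+\cos h(\xi_1+\xi_2)}6\ge\frac14 .
$$

In this case, put $\hat E_h=\theta(h\xi)\hat M/(\alpha\hat A^2+\hat M^2)$. On the support of $\theta(h\,\cdot)$ we have $\hat A\ge c|\xi|^2$.

In both cases $E_h$ is even, and $\hat E_h$ is supported in $|\xi|\le C/h$. With $\langle\xi\rangle=1+|\xi|$, Taylor expansion gives

$$
|\nabla^j(\hat E_h-\hat E)|\le C\min\{h^2\langle\xi\rangle^2,1\}\langle\xi\rangle^{-4-j},\qquad j=0,1 .
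$$

Bounding functions by the $L^1$-norms of their Fourier transforms, we get

$$
|E_h-E|+|x||\nabla(E_h-E)|\le Ch^2\ell,\qquad |\nabla^2E_h|+(|x|+h)|\nabla^3E_h|\le C\ell. \tag{6.1}
$$

*Step 2: A smooth discrete gap.* By Lemma 4 and (6.1), the numbers $z_i=w_i-(v+E_h*\mu)(x_i)$ satisfy $|z_i|\lessapprox h^2$ in $\Omega_1$. On general meshes, we take the function $z=0$.

On uniform meshes, let $L_h=\alpha A_h^2+M_h^2$. At the nodes in $\Omega_1$, (3.1) and the choice of $\theta$ give

$$
L_hu_h=h^{-2}M_h\big((u^d,\varphi_i)-\mu_i\big)_i,\qquad L_h(E_h*\mu)=h^{-2}M_h\big(\chi(x_i)\mu_i\big)_i .
$$

The stencils are consistent of second order, $L(\psi-v)=u^d$, and $(1-\chi)\mu_h$ is exponentially small. Hence $L_h(z_i)_i$ and all its difference quotients are $O(h^2)$ on compact subsets of $\Omega_1$.

The interior estimate for elliptic difference operators [18] bounds the discrete $H^{k+4}$-norm of a grid function by the discrete $H^k$-norm of its image under $L_h$ and its discrete $L^2$-norm, both on a larger set. So all discrete Sobolev norms of $(\chi_1(x_i)z_i)_i$ are $\lessapprox h^2$. Its band-limited interpolant $z$ thus satisfies $\|z\|_{C^k}\lessapprox h^2$ for every $k$.

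In both cases, put $W=v+z+E_h*\mu$. At the nodes of $\Omega_0$ we have $|W(x_i)-w_i|\lessapprox h^2$, and on uniform meshes $W(x_i)=w_i$.

Let $\|X\|_\infty+\operatorname{Lip}X\le1$. Since $\nabla(E_h-E)$ is odd,

$$
\langle\mu,X\cdot\nabla(W-w)\rangle=\langle\mu,X\cdot\nabla z\rangle+\frac12\iint(X(x)-X(x'))\cdot\nabla(E_h-E)(x-x')\,d\mu\,d\mu .
$$

By (6.1), it follows that

$$
|\langle\mu,X\cdot\nabla(W-w)\rangle|\lessapprox h^2. \tag{6.2}
$$

*Step 3: Smoothness of the multiplier.* Let $P=\chi e^{-W/\varepsilon}$. Then

$$
\mu=\sum_i\omega_iP(x_i)(1+\varrho_i)\delta_{x_i},\qquad |\varrho_i|\lessapprox h^2/\varepsilon, \tag{6.3}
$$

with $\varrho_i=0$ on uniform meshes. On $\overline\Omega_0$ we have $|\nabla^2W|\le C\ell$, $W\ge-C\varepsilon\ell$, and $W\to\bar w$ uniformly.

The set $\mathcal N=\{x\in\overline\Omega_0:W\le\varepsilon\ell^2\}$ therefore keeps a fixed distance from $\{\chi\ne1\}$. Outside $\mathcal N$, $P$ and its derivatives are smaller than every power of $h$, since $P\le e^{-\ell^2}$ and $|\nabla^kW|\le C_kh^{-k}$.

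On $\mathcal N$, a Taylor step of length $\delta$ in the direction $-\nabla W$ and the lower bound on $W$ give $|\nabla W|\le C\delta\ell^2$. Thus $W$ varies by at most $C\varepsilon$ on discs of radius $\delta\ell^{-2}$ that meet $\mathcal N$. So $P+1$ varies by a bounded factor on every disc of this radius. As $h\ll\delta\ell^{-2}$ and $\mu$ has bounded mass, (6.3) yields

$$
\|P\|_{L^1}\le C,\qquad \|P\|_\infty\lessapprox\delta^{-2}. \tag{6.4}
$$

Split the sum $\nabla^3E_h*\mu(x)$ at $|x-x_i|=\delta$. Then (6.1), (6.3), and (6.4) give $|\nabla^3W|\lessapprox\delta^{-1}$. Hence, for $k=3$,

$$
|\nabla^jW|\lessapprox\delta^{2-j}\ \text{ on }\Omega_0\quad(2\le j\le k),\qquad |\nabla^jP|\lessapprox\delta^{-j}(P+1)\quad(0\le j\le k). \tag{6.5}
$$

For any $k$, the second bound follows from the first by the chain rule and the gradient bound on $\mathcal N$.

On uniform meshes, (6.5) holds for all $k$. Indeed, assume it for some $k\ge3$, and put $j=k-2$. We use the Cauchy–Schwarz inequality, the bound $|\xi|^2\le C\hat A$ on $\operatorname{supp}\hat E_h$, and Parseval's identity on the grid. With $\nabla_h$ denoting difference quotients,

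$$
\|\nabla^{j+3}E_h*\mu\|_\infty\le C\ell^{1/2}\Big(\int_{\operatorname{supp}\hat E_h}\hat A^j|\hat\mu|^2\Big)^{1/2}\le C\ell^{1/2}\Big(h^2\sum_i|\nabla_h^jP(x_i)|^2\Big)^{1/2}.
$$

By (6.4), (6.5), and the slow variation of $P+1$, this is $\lessapprox\delta^{-j-1}=\delta^{2-(k+1)}$. This proves (6.5) for $k+1$.

*Step 4: The force.* Up to an error smaller than every power of $h$, we have $P\nabla W=-\varepsilon\nabla P$. Moreover, $\sum_i\omega_i|\nabla P(x_i)|\lessapprox\delta^{-1}$. Let $X_\delta$ be a mollification of $X$ on the scale $\delta$, and let $G=X_\delta\cdot\nabla P$. From (6.2), (6.3), and $|X-X_\delta|\le C\delta$, we obtain

$$
|\langle\mu,X\cdot\nabla w\rangle|\lessapprox\varepsilon+\delta\max_i|\varrho_i|+\varepsilon\Big|\sum_i\omega_iG(x_i)\Big| .
$$

The last sum is a quadrature rule for $\int G=-\int P\operatorname{div}X_\delta=O(1)$.

On general meshes, $|\nabla^2G|\lessapprox\delta^{-3}(P+1)$. So the quadrature error $|\int(I_hG-G)|$ is $\lessapprox h^2\delta^{-3}$, and $\eta_1(\mu)\lessapprox\varepsilon+h^2/\delta$.

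On uniform meshes, Poisson's summation formula bounds the quadrature error, for each $k\ge3$, by

$$
C_kh^k\|\nabla^kG\|_{L^1}\lessapprox(h/\delta)^k\delta^{-1}.
$$

Since $\lambda<2$, this is bounded for large $k$. Hence $\eta_1(\mu)\lessapprox\varepsilon$. $\square$

### 6.2. Node Relaxation

We return to $(\mathbb P_h)$ on an arbitrary quasi-uniform mesh $\mathcal T$, with optimal value $\mathcal V(\mathcal T)$. If $Y\in V_h^2$ and $\operatorname{Lip}Y\le\frac12$, then $\mathrm{id}+Y$ is a bi-Lipschitz map of $\overline\Omega$ onto itself. It carries $\mathcal T$ to a mesh $\mathcal T^Y$ with comparable size and regularity constants.

The dual functional of $(\mathbb P)$ is

$$
\Phi(\mu)=\tfrac12\|u^d\|^2-\tfrac12\langle u^d-\mu,K(u^d-\mu)\rangle-\langle\mu,\psi\rangle .
$$

Its maximum over $\mu\ge0$ is attained at $\bar\mu$. Replacing $K$ by $K_h$ defines $\Phi_{\mathcal T}$, whose maximum over nonnegative nodal measures is $\mathcal V(\mathcal T)$. In the nodal weights, $\Phi_{\mathcal T}$ is a strictly concave quadratic function whose coefficients depend smoothly on the nodes. By Danskin's theorem, $\mathcal V$ is differentiable with respect to the nodes, and for $Z\in V_h^2$,

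$$
\mathcal F(Z):=\frac d{dt}\mathcal V(\mathcal T^{tZ})\Big|_{t=0}=\frac d{dt}\Phi_{\mathcal T^{tZ}}(\mu^t)\Big|_{t=0},\qquad \mu^t=\sum_i\mu_i\delta_{x_i+tZ(x_i)} .
$$

This force on the mesh is computable from the discrete solution. Let $\|\mathcal F\|=\sup\{\mathcal F(Z):Z\in V_h^2,\ \operatorname{Lip}Z\le1\}$.

**Theorem 13.** *Under Assumption 1, on arbitrary quasi-uniform meshes,*

$$
\|\bar u-\bar u_h\|_*\lessapprox h^2+\|\mathcal F\| .
$$

*Proof.* Let $\operatorname{Lip}Z\le1$ and $F(t)=\Phi_{\mathcal T^{tZ}}(\mu^t)-\Phi(\mu^t)$. There is a fixed $t_0\in(0,\frac12]$ such that $\mu^t$ is supported in $\Omega_1$ for $|t|\le t_0$. Lemma 3 holds uniformly on the meshes $\mathcal T^{tZ}$, so $|F(t)|\lessapprox h^2$ on this interval.

We claim that $|F^{(k)}|\le C_k\ell$ there, for all $k$. In $\Phi(\mu^t)$, the only singular terms are $E(x_i-x_j+t(Z(x_i)-Z(x_j)))$. Their derivatives are bounded, since $|Z(x_i)-Z(x_j)|\le|x_i-x_j|$ and $|x|^k|\nabla^kE(x)|\le C_k$.

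For the discrete term, pull back to $\mathcal T$. The state and control belonging to $\mu^t$ solve

$$
\alpha(\nabla q,\nabla\varphi)_t+(u,\varphi)_t=l_t(\varphi),\qquad(\nabla u,\nabla\varphi')_t-(q,\varphi')_t=0\qquad\forall\varphi,\varphi'\in V_h .
$$

Here $(\cdot,\cdot)_t$ denotes the transformed integrals, and $l_t$ is the transform of $u^d-\mu^t$. Testing with $(\varphi,\varphi')=(q,u)$ shows uniform coercivity on $H^1_0\times H_0^1$. All $t$-derivatives of the coefficients are bounded. By the discrete Sobolev inequality, $l_t$ and its derivatives have dual norms at most $C_k\ell^{1/2}$. Differentiating the system, we see that the derivatives of $l_t(u)$ are at most $C_k\ell$. This proves the claim.

The interpolation inequality

$$
|F'(0)|\le C_k\big(\tau^{-1}\sup|F|+\tau^{k-1}\sup|F^{(k)}|\big),\qquad 0<\tau\le t_0,
$$

with $\tau=h^\sigma$ and large $k$, gives $|F'(0)|\lessapprox h^2$. Since the kernel of $K$ is symmetric and $C^1$, this means

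$$
\big|\mathcal F(Z)+\langle\mu_h,Z\cdot\nabla w[\mu_h]\rangle\big|\lessapprox h^2 .
$$

For $X$ as in the definition of $\eta_1$, the field $Z=I_h(\chi_1X)$ has a bounded Lipschitz constant and equals $X$ on $\operatorname{supp}\mu_h$. So $\eta_1(\mu_h)\lessapprox h^2+\|\mathcal F\|$, and Corollary 10 applies. $\square$

**Theorem 14.** *Let Assumption 1 hold, $1\le\lambda<2$, and let $\mathcal T$ be any quasi-uniform mesh. The problem*

$$
\min\ \mathcal V(\mathcal T^Y)+h^\lambda\operatorname{Lip}Y\quad\text{s.t.}\quad Y\in V_h^2,\ \operatorname{Lip}Y\le\tfrac12
$$

*has a solution. Every solution $Y$ satisfies $\operatorname{Lip}Y\lessapprox h^{2-\lambda}$, and the optimal state of $(\mathbb P_h)$ on $\mathcal T^Y$ satisfies*

$$
\|\bar u-\bar u_h\|_*\lessapprox h^\lambda .
$$

*Proof.* Existence follows from compactness. Let $\mathcal T'$ be any admissible mesh. By Lemma 3, $\mathcal V(\mathcal T')=\Phi_{\mathcal T'}(\mu_h)$ differs by $\lessapprox h^2$ from $\Phi(\mu_h)\le\Phi(\bar\mu)$. Conversely, the nodal measure $\tilde\mu=\sum_i\langle\bar\mu,\varphi_i\rangle\delta_{x_i}$ acts on finite element functions as $\bar\mu$ does. Hence

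$$
\mathcal V(\mathcal T')\ge\Phi_{\mathcal T'}(\tilde\mu)=\Phi_{\mathcal T'}(\bar\mu)+\langle\bar\mu,\psi-I_h\psi\rangle .
$$

Using Lemma 3 again, we conclude that $|\mathcal V(\mathcal T')-\Phi(\bar\mu)|\lessapprox h^2$, uniformly in $\mathcal T'$.

Comparison with the zero displacement gives $\operatorname{Lip}Y\lessapprox h^{2-\lambda}$, so the constraint on $Y$ is inactive. Let $Z$ be a finite element field on $\mathcal T^Y$ vanishing on $\partial\Omega$. Then $Z'=Z\circ(\mathrm{id}+Y)$ belongs to $V_h^2$, with $\operatorname{Lip}Z'\le\frac32\operatorname{Lip}Z$ and $(\mathcal T^Y)^{tZ}=\mathcal T^{Y+tZ'}$. Minimality in the directions $\pm Z'$ yields $\|\mathcal F\|\le\frac32h^\lambda$ on $\mathcal T^Y$. Theorem 13 completes the proof. $\square$

### 6.3. Comparison with the Unmodified Method

Finally, we check that the gain comes from the two modifications and does not follow from Assumption 1 alone. The example adapts the misplaced contact point of [20]. Let $\Omega=(0,1)^2$, $\psi\equiv1$, and $\mathcal A=[\frac14,\frac34]\times\{\frac23\}$, with $u^d$ from Remark 7. Use uniform meshes with $1/h\equiv1\pmod 3$.

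**Proposition 15.** *In this example, $\|\bar u-\bar u_h\|\ge ch$ for small $h$, whereas $\|\bar u-\bar u_{h,\varepsilon}\|\lessapprox h^\lambda$ for $\varepsilon=h^\lambda$, $1\le\lambda<2$.*

*Proof.* The upper bound is Theorem 12. Suppose that $\|\bar u-\bar u_h\|=o(h)$ along a subsequence. By Lemma 4,

$$
\langle\mu_h-\bar\mu,\phi\rangle=(\bar u-u[\mu_h],L\phi)=o(h)\qquad\forall\phi\in C_c^\infty(\Omega).
$$

With $s=x_2-\frac23$, the nearest rows of nodes are $s=h/3$ and $s=-2h/3$. So $s^2\ge\frac29h^2-\frac13hs$ at all nodes, with equality on these two rows. The support of $\mu_h$ shrinks to $\mathcal A$. Thus Lemma 6, with $\phi=\kappa$ and $\phi=\kappa s$ near $\mathcal A$, gives

$$
\langle\mu_h,\bar w\rangle\ge\tfrac19h^2\langle\bar\mu,\kappa\rangle-o(h^2),\qquad\langle\bar\mu,I_h\bar w\rangle=\tfrac19h^2\langle\bar\mu,\kappa\rangle+o(h^2). \tag{6.6}
$$

On these meshes, $|(\nabla(u-I_hu),\nabla\varphi)|\le Ch^2\|u\|_{3,2}\|\nabla\varphi\|$ for $\varphi\in V_h$, see [15]. By an inverse estimate, $\|\Delta_hI_hu-R_h\Delta u\|\le Ch\|u\|_{3,2}$ for $u\in H_0^3(\Omega)$. For $u\in C_c^\infty(\Omega)$, the left side is $O(h^2)$ by Taylor expansion. By density it is $o(h)$ for $u=\bar u$, which lies in $H_0^3$ since it has compact support and $\bar\mu\in H^{-1}$.

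Put $w_h=1-\bar u_h\ge0$ and $e_h=I_h\bar u-\bar u_h=w_h-I_h\bar w$. The optimality systems now give

$$
a_h(e_h,\varphi)=\langle\mu_h-\bar\mu,\varphi\rangle+o(h)\|\Delta_h\varphi\|\qquad\forall\varphi\in V_h.
$$

Taking $\varphi=e_h$ and using (6.6), we find

$$
\tfrac\alpha2\|\Delta_he_h\|^2+\langle\bar\mu,w_h\rangle\le\langle\bar\mu,I_h\bar w\rangle-\langle\mu_h,\bar w\rangle+o(h^2)\le o(h^2).
$$

Let $\Lambda(v)=\int_{1/3}^{2/3}(v|_{s=-2h/3}-v|_{s=h/3})\,dx_1$. The relevant basis functions of the lower row satisfy $\langle\bar\mu,\varphi_i\rangle\ge ch$. Hence $\Lambda(w_h)\le C\langle\bar\mu,w_h\rangle=o(h^2)$.

The function $e_h$ differs uniformly by at most $Ch\|\Delta_he_h\|$ from $-S\Delta_he_h\in H$. The trace theorem for the gradient of the latter on horizontal lines gives $|\Lambda(e_h)|\le Ch\|\Delta_he_h\|=o(h^2)$.

Thus $\Lambda(I_h\bar w)\le o(h^2)$. But Lemma 6 gives $\Lambda(I_h\bar w)=\frac16h^2\int_{1/3}^{2/3}\kappa\,dx_1+o(h^2)$, a contradiction. $\square$
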